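# Zero-error transmission over degraded broadcast channels with nested feedback

Claude

*Autonomous unpublished manuscript*

*Abstract*— We determine the zero-error capacity region of every finite-alphabet physically degraded broadcast channel whose outputs are fed back noiselessly to the encoder. The formula is single-letter, holds for any number of receivers, and is the same with or without nested links between the decoders. For two receivers it is an optimization over distributions of input distributions. When the weakest receiver can distinguish some pair of inputs, we also give a threshold for reproducing a Markov source of full initial support without error and with finite delay. Three identities that hold for one receiver fail for two: Ahlswede's worst-channel formula, Elias's list-decoding formula, and additivity over parallel channels. The gain from coding jointly over two parallel channels can be arbitrarily large.

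## I. Problem formulation and main result

Mahajan [1] studies the transmission of a Markov source over a physically degraded broadcast channel with nested feedback. The encoder learns both channel outputs, and the inner decoder learns the output of the outer decoder. He shows that an optimal encoder can be based on a belief and on a belief about that belief. This gives the form of an optimal strategy, but not its cost. We ask when the cost can be made zero if the decoders are allowed a finite delay.

The channel is a memoryless cascade $X=Y_0,Y_1,\dots,Y_K$ on finite alphabets $\mathcal X=\mathcal Y_0,\mathcal Y_1,\dots,\mathcal Y_K$, with law $\prod_k Q_k(y_k|y_{k-1})$. The case $K=2$ is that of [1]. We write $y_{k-1}\to y_k$ when $Q_k(y_k|y_{k-1})>0$, and we delete letters that no input can produce. Logarithms are binary, and **we use the convention $0^0=0$**.

A *finite source* is a nonempty finite set $\mathcal S$ of tuples $s=(s_1,\dots,s_K)$. We write $s_{\ge k}=(s_k,\dots,s_K)$, and similarly $s_{>k}$. Over a horizon $T$, the encoder sends
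$$X_t=c_t(s,Y_1^{t-1},\dots,Y_K^{t-1}).$$
Decoder $k$ must then output $s_k$, for every $s\in\mathcal S$ and every output history of positive probability. The decoders are *nested* if decoder $k$ observes $(Y_k^T,\dots,Y_K^T)$, and *isolated* if it observes only $Y_k^T$. The delayed links of [1] lie between these two cases.

*Problem 1:* Find the least horizon $T^*(\mathcal S)$ that admits such a code.

Independent messages correspond to $\mathcal S=\prod_k\{1,\dots,M_k\}$. The *zero-error capacity region* is the closure of the set of $R\in\mathbb R_+^K$ for which some code has $M_k\ge 2^{TR_k}$ for all $k$. We use the following assumption, and remove it for the capacity region in Remark 1.

**(P)** There are two inputs that cannot produce a common letter of $\mathcal Y_K$.

Such inputs cannot produce a common letter of any $\mathcal Y_k$. Thus, under (P), the encoder can *announce* one bit per channel use to all decoders.

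*Definition 1:* Let $\Delta^0=\mathcal X$, and let $\Delta^k$ be the set of finitely supported distributions on $\Delta^{k-1}$. Fix $\theta=(\theta_2,\dots,\theta_K)\in[0,1]^{K-1}$ and put $\theta_1=1$. Starting from $W_0(x,x')=\mathbf 1\{x=x'\}$, define for $\pi_k\in\Delta^k$
$$G_k(\pi_{k-1},y_k)=\max_{y_{k-1}\to y_k}W_{k-1}(\pi_{k-1},y_{k-1})^{\theta_k},$$
$$W_k(\pi_k,y_k)=\sum_{\pi_{k-1}}\pi_k(\pi_{k-1})\,G_k(\pi_{k-1},y_k).$$
Finally, set
$$C(\theta)=-\log\inf_{\pi_K\in\Delta^K}\max_{y_K}W_K(\pi_K,y_K). \tag{1}$$

Let $\lambda(\theta)$ be the vector with $\lambda_K=1$ and $\lambda_k=\theta_{k+1}\cdots\theta_K$.

*Theorem 1:* Under (P), the zero-error capacity region, with nested or with isolated decoders, is
$$\mathcal R=\{R\in\mathbb R_+^K:\ \lambda(\theta)\cdot R\le C(\theta)\text{ for all }\theta\}. \tag{2}$$

By Carathéodory's theorem, each $\pi_k$ needs at most $|\mathcal Y_k|+1$ atoms, so (1) is a finite-dimensional optimization. For $K=1$ it is Shannon's formula [2].

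For two receivers, write $(Y,Z)=(Y_1,Y_2)$. The region is given by $\theta R_1+R_2\le C(\theta)$ for $0\le\theta\le1$, where
$$2^{-C(\theta)}=\min_{\mu\in\Delta^2}\max_z\sum_p\mu(p)\,w_z(p)^\theta,\qquad w_z(p)=\max_{y\to z}p\{x:x\to y\}. \tag{3}$$
This is a linear program. Indeed, the hyperplanes $p\{x:x\to y\}=p\{x:x\to y'\}$ cut the simplex into polytopes on which every $w_z^\theta$ is concave. Hence $\mu$ may be restricted to the vertices of these polytopes.

Correlated sources are measured by the nested sum
$$N_\theta(\mathcal S)=\sum_{s_K}\Big(\sum_{s_{K-1}}\Big(\cdots\Big(\sum_{s_1}\mathbf 1\{s\in\mathcal S\}\Big)^{\theta_2}\cdots\Big)^{\theta_{K-1}}\Big)^{\theta_K}.$$
Consider a time-homogeneous finite Markov chain $(S_{1,t},\dots,S_{K,t})$ in which every state has positive initial probability. Let $\mathcal S_T$ be its set of possible paths of length $T$, viewed as $K$-tuples of sequences. The quantity $N_\theta$ is monotone under inclusion and multiplicative on products, so the limit
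$$h(\theta)=\lim_{T\to\infty}\tfrac1T\log N_\theta(\mathcal S_T)$$
exists by subadditivity. Growth rates of this kind are known as weighted topological entropies [13]–[15].

*Theorem 2:* Assume (P). Let such a source be encoded causally, with one channel use per source symbol, and put $\rho=\sup_\theta h(\theta)/C(\theta)$.

- If $\rho<1$, there are a finite $d$ and a strategy under which every isolated decoder $k$ reproduces every $S_{k,t}$ without error by time $t+d$.
- If $\rho>1$, this is impossible for every finite $d$, even with nested decoders.

Both theorems follow from a solution of Problem 1 to first order, stated as Theorem 3 in Section II-E.

With vanishing error probability, the capacity region of a degraded channel is given by superposition coding [5], [6]. Feedback does not enlarge it under physical degradation [7]. The single-receiver zero-error problem with feedback was solved in [2]–[4], and [16] gives a recent game-theoretic treatment.

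The closest work on zero-error broadcasting is that of Weinstein [8] and of Hu and Shayevitz [9]. It concerns channels without feedback and gives bounds and exact regions for special families. In particular, power sums like $N_\theta$ appear in [9] for disjoint unions of cliques. Deterministic channels are treated in [10], and bounds for binary feedback codes with unequal error protection are given in [11]. We know of no earlier determination of the region (2).

Our converse extends Shannon's counting argument. The direct part combines superposition coding, list reduction followed by resolution through feedback [3], [4], and Blackwell's approachability strategy [12].

## II. Coding results

The difficulty is that the channel can decide which receiver to obstruct, and can change its decision over time. We proceed as follows.

1. *Counting the surviving source values.* The nested count of source values consistent with the outputs can be forced to shrink by a factor of at most $2^{C(\theta)}$ per step. This gives the converse.
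2. *Scoring a channel use.* We assign to each channel use a vector of $K$ scores. The encoder cannot control the individual scores, but it can control any one nonnegative combination of them.
3. *Steering the scores.* By changing that combination in response to the feedback, the encoder makes all $K$ total scores large.
4. *Turning scores into short lists.* Large scores place the message on a short list at every decoder. The encoder then announces its position on each list.

We first record two bounds on $C$. Every letter has a successor, so induction gives $\max_yW_k(\pi_k,y)\ge(|\mathcal Y_1|\cdots|\mathcal Y_k|)^{-1}$. Hence $C$ is bounded. If $\pi_k$ is the iterated point mass at $x$, then $W_k(\pi_k,y)$ is the indicator that $x$ can produce $y$. Mixing two such elements of $\Delta^K$ equally shows that
$$C(\theta)\ge1\quad\text{under (P)}. \tag{4}$$

### A. Counting the surviving source values

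*Proposition 1:* A zero-error code for $\mathcal S$ with horizon $T$ and nested decoders satisfies $\log N_\theta(\mathcal S)\le TC(\theta)$ for every $\theta$.

*Proof.* Let $n_0^t(s;y_0^t,\dots,y_K^t)$ equal $1$ if $s\in\mathcal S$ and the indicated history has positive probability under $s$. Let it equal $0$ otherwise. For $k\ge1$ and $H=(y_k^t,\dots,y_K^t)$, define
$$n_k^t(s_{>k};H)=\sum_{s_k}\Big(\max_{y_{k-1}^t}n_{k-1}^t(s_{\ge k};y_{k-1}^t,H)\Big)^{\theta_k}. \tag{5}$$
Then $n_K^0=N_\theta(\mathcal S)$. At time $T$, only the value $s_k$ that decoder $k$ outputs on $H$ can contribute to (5). By induction on $k$, all values of $n_k^T$ are therefore at most $1$.

We claim that for every $k$, $t<T$, $s_{>k}$ and $H$, there is a $\pi_k\in\Delta^k$ with the following property. Whenever $H'$ extends $H$ by letters $y_k\to\cdots\to y_K$,
$$n_k^{t+1}(s_{>k};H')\ge n_k^t(s_{>k};H)\,W_k(\pi_k,y_k). \tag{6}$$
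We may assume $n_k^t(s_{>k};H)>0$. For $k=0$, take $\pi_0$ to be the next input prescribed by the encoder.

Let $k\ge1$. For each $s_k$, fix a maximizing sequence $y_{k-1}^t$ in (5) and call the maximum $\nu(s_k)$. Let $\pi_{k-1}[s_k]$ be given by the induction hypothesis for that sequence. Let $\pi_k$ be the law of $\pi_{k-1}[s_k]$ when $s_k$ is drawn with probability proportional to $\nu(s_k)^{\theta_k}$.

The sequence fixed for $s_k$ may be extended by any $y_{k-1}\to y_k$, and this letter may depend on $s_k$. Thus
$$n_k^{t+1}(s_{>k};H')\ge\sum_{s_k}\nu(s_k)^{\theta_k}G_k(\pi_{k-1}[s_k],y_k).$$
The right side equals that of (6), which proves the claim.

For $k=K$, some $y_K$ has $W_K(\pi_K,y_K)\ge2^{-C(\theta)}$. Choosing such a letter at each time gives $1\ge N_\theta(\mathcal S)2^{-TC(\theta)}$. □

The distribution $\pi_k$ in this proof is a worst-case counterpart of the iterated beliefs of [1]. It is decoder $k$'s weighted opinion of what decoder $k-1$ expects next.

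### B. Scoring a channel use

In Sections II-B to II-D, we assume (P) and fix a vector $R$ such that
$$R_k>0\text{ for all }k,\qquad\lambda(\theta)\cdot R<C(\theta)\text{ for all }\theta. \tag{7}$$

*Definition 2:* A *design* is a pair $(\theta,\pi_K)$. A *branch* of the design is a sequence $\pi_K,\pi_{K-1},\dots,\pi_0$ with each $\pi_{k-1}$ in the support of $\pi_k$. An *outcome* is a branch together with letters $\pi_0=y_0\to y_1\to\cdots\to y_K$. For an outcome, put $w_k=W_k(\pi_k,y_k)$ and define the *scores*
$$a_k=\theta_k\log w_{k-1}-\log w_k,\qquad k=1,\dots,K.$$

The scores are finite, since $w_0=1$ and $w_k\ge\pi_k(\pi_{k-1})w_{k-1}^{\theta_k}>0$. Each design has finitely many outcomes. As $\lambda_k\theta_k=\lambda_{k-1}$ for $k\ge2$, the weighted sum of the scores telescopes:
$$\lambda(\theta)\cdot a=-\log W_K(\pi_K,y_K). \tag{8}$$

*Proposition 2:* There are a finite set $\mathcal B$ of designs and a number $\gamma>0$ with the following property. For every Euclidean unit vector $\omega\in\mathbb R_+^K$, some design in $\mathcal B$ satisfies $\omega\cdot(a-R)\ge\gamma$ for all its outcomes.

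*Proof.* Fix $\omega$ and rescale it so that its largest coordinate is $1$. Put $\lambda_k=\max_{i\le k}\omega_i$, and for $k\ge2$ put $\theta_k=\lambda_{k-1}/\lambda_k$, reading $0/0$ as $1$. Then $\lambda=\lambda(\theta)$. By (7), we can choose $\pi_K$ with $\max_yW_K(\pi_K,y)<2^{-\lambda\cdot R}$.

Suppose $k\ge2$ and $\theta_k=1$. Then $G_k(\cdot,y)$ is a maximum of linear functions on $\Delta^{k-1}$, and so it is convex. Replace every level-$k$ distribution occurring in $\pi_K$ by the point mass at its barycenter. This does not increase $W_k$, and hence does not increase $W_K$.

Make this replacement for all such $k$, in decreasing order. A replacement preserves point masses at higher levels. In the resulting design, every outcome therefore satisfies
$$w_k=G_k(\pi_{k-1},y_k)\ge w_{k-1},$$
that is, $a_k\le0$, whenever $k\ge2$ and $\theta_k=1$.

If $\omega_k<\lambda_k$, then $k\ge2$ and $\theta_k=1$, so $a_k-R_k\le0$. Together with (8), this gives
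$$\omega\cdot(a-R)\ge\lambda\cdot(a-R)>0$$
for every outcome. There are finitely many outcomes, so the same design gives a positive margin on a neighborhood of $\omega$. Compactness of the set of nonnegative unit vectors completes the proof. □

### C. Steering the scores

Put $L=\lceil\sqrt T\rceil$, and divide the horizon into at most $L$ frames of length at most $L$. A *schedule* assigns a design from $\mathcal B$ to each frame. Let $a_t=(a_{1,t},\dots,a_{K,t})$ be the score vector at time $t$.

*Proposition 3:* There are a constant $b$, independent of $T$, and a rule that selects each frame's design from the earlier scores, such that every sequence of outcomes satisfies
$$\sum_{t=1}^Ta_{k,t}\ge TR_k-bL,\qquad k=1,\dots,K. \tag{9}$$

*Proof.* Let $\Gamma$ bound $\|a-R\|$ over all outcomes of all designs in $\mathcal B$. At the start of a frame, let $D$ be the sum of the past vectors $R-a_t$, and let $D^+$ be its positive part. Use the design that Proposition 2 gives for the direction of $D^+$. If $D^+=0$, use any design.

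If the frame has length $l$ and adds $F$ to $D$, then
$$\|(D+F)^+\|^2\le\|D^++F\|^2\le\|D^+\|^2-2l\gamma\|D^+\|+l^2\Gamma^2.$$
Thus $\|D^+\|$ does not increase when it is at least $L\Gamma^2/(2\gamma)$. Otherwise it increases by at most $L\Gamma$. The result follows with $b=\Gamma+\Gamma^2/(2\gamma)$. □

### D. Turning scores into short lists

The scores depend on all the outputs, whereas an isolated decoder sees only one. We first bound sums of scores by statistics that such a decoder can compute. We then construct a codebook in which few messages have large statistics.

*Stage 1*

Fix a design, a decoder $k$ and a letter $y_k$. For a branch, put $g=G_k(\pi_{k-1},y_k)$ and define
$$v_k(\pi_k)=W_k(\pi_k,y_k),\qquad v_i(\pi_i)=\sum_{\pi'}\pi_i(\pi')\,v_{i-1}(\pi')^{\theta_i}\quad(i>k).$$
Write $v_i=v_i(\pi_i)$. For $j\ge k$, set
$$e_{k,j}=\frac g{v_k}\prod_{i=k+1}^j\frac{v_{i-1}^{\theta_i}}{v_i}, \tag{10}$$
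where a factor $0/0$ is now read as $0$. This statistic depends only on $y_k$ and $\pi_{k-1},\dots,\pi_j$. It has two properties.

First, fix $\pi_j$ and draw $\pi_{j-1},\dots,\pi_{k-1}$ successively, each from the preceding distribution. The factor of (10) with denominator $v_i$ has mean at most $1$ given $\pi_i$. Integrating out $\pi_{k-1},\dots,\pi_{j-1}$ in this order gives
$$\mathbb E[e_{k,j}\mid\pi_j]\le1. \tag{11}$$

Second, suppose that the branch and $y_k$ belong to an outcome. Then $g\ge w_{k-1}^{\theta_k}>0$, and so all $v_i$ are positive. For $i>k$, the actual letter $y_{i-1}$ is one of the candidates in the maximum defining $G_i(\cdot,y_i)$. Induction on $i$ therefore gives $v_i(\cdot)\le W_i(\cdot,y_i)$, and in particular $v_i\le w_i$. Since every $\theta_i\le1$,
$$e_{k,j}=g\,v_j^{-1}\prod_{i=k}^{j-1}v_i^{\theta_{i+1}-1}\ \ge\ w_{k-1}^{\theta_k}\,w_j^{-1}\prod_{i=k}^{j-1}w_i^{\theta_{i+1}-1}=2^{a_k+\dots+a_j}. \tag{12}$$

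*Stage 2*

For large $T$, let message $m_k$ take
$$M_k=2^{\lfloor TR_k-bL-\log(2K)\rfloor}$$
values. Independently for each time and each design in $\mathcal B$, draw a tree of code symbols as follows. The root is $\pi_K$. For $k=K,\dots,1$ and each tail $m_{\ge k}$, draw $\pi_{k-1}[m_{\ge k}]$ from $\pi_k[m_{>k}]$, with conditionally independent draws. Each message tuple $m$ then determines a branch, which ends in an input letter $\pi_0[m]$.

Fix a schedule $\sigma$ and a sequence $y_k^T$. Let $E_{k,j}(m_{\ge k})$ be the product over time of (10), evaluated at the scheduled designs and the code symbols of $m_{\ge k}$. Define the list
$$\Lambda_k(\sigma,y_k^T)=\{m_{\ge k}:\ E_{k,j}(m_{\ge k})\ge2K\,M_k\cdots M_j\text{ for all }j\ge k\}.$$

*Proposition 4:* There is a codebook for which all the lists $\Lambda_k(\sigma,y_k^T)$ have size $O(T)$.

*Proof.* Fix $k$, $\sigma$ and $y_k^T$, and write $\Lambda$ for the list. We bound the expected number of ordered $r$-tuples of distinct elements of $\Lambda$.

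Suppose that $i-1$ distinct tails have been chosen, and condition on the code symbols along their branches. Given a different tail $m_{\ge k}$, let $j\ge k$ be the least index such that $m_{>j}$ agrees with one of the earlier choices. If $i=1$, take $j=K$.

The symbols $\pi_j[m_{>j}]$ are then known, while those at levels $j-1,\dots,k-1$ are fresh. By (11), independence over time and Markov's inequality, the conditional probability that $m_{\ge k}\in\Lambda$ is at most
$$(2K\,M_k\cdots M_j)^{-1}.$$
At most $i\,M_k\cdots M_j$ tails have a given index $j$, and there are at most $K$ values of $j$. The conditional probabilities, summed over the possible $i$th choices, thus total at most $i/2$.

It follows that the expected number of ordered $r$-tuples is at most $r!\,2^{-r}$. Hence
$$\Pr(|\Lambda|\ge r)\le\mathbb E\binom{|\Lambda|}r\le2^{-r}.$$
There are $2^{O(T)}$ triples $(k,\sigma,y_k^T)$, so a union bound with a suitable $r=O(T)$ completes the proof. □

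*Stage 3*

*Proposition 5:* Under (P) and (7), messages $m_k$ of $\lceil TR_k\rceil+1$ bits can be sent in $T+O(\sqrt T)$ channel uses so that each isolated decoder $k$ recovers $m_{\ge k}$ without error.

*Proof.* Fix a codebook from Proposition 4, and first consider messages with $M_k$ values. At each time the encoder sends $\pi_0[m]$ from the tree of the current design. It computes the scores from the feedback and selects designs as in Proposition 3.

Let $\sigma$ be the resulting schedule. By (9) and (12), whatever the channel does,
$$E_{k,j}(m_{\ge k})\ge\prod_{i=k}^j2^{TR_i-bL}\ge2K\,M_k\cdots M_j.$$
Hence $m_{\ge k}\in\Lambda_k(\sigma,Y_k^T)$ for every $k$.

The encoder knows all these lists. It announces $\sigma$, which takes $O(L)$ bits. It then announces the position of $m_{\ge k}$ in each list, which takes $O(\log T)$ bits. Finally, it announces the $O(L)$ remaining bits of each message. □

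### E. Combined results

*Theorem 3:* Assume (P), and put
$$\tau(\mathcal S)=\sup_\theta\frac{\log N_\theta(\mathcal S)}{C(\theta)}.$$
For every $\varepsilon>0$ there is a constant $c$, depending only on $\varepsilon$ and the channel, such that every finite source satisfies
$$\tau(\mathcal S)\le T^*(\mathcal S)\le(1+\varepsilon)\tau(\mathcal S)+c.$$
This holds with nested and with isolated decoders.

*Proof.* The lower bound is Proposition 1. For the upper bound, write $\tau=\tau(\mathcal S)$. Taking all $\theta_k=1$ shows that $\log|\mathcal S|=O(\tau)$. If $\tau$ is bounded, the encoder can simply announce $s$, so we may assume that $\tau$ is large.

Fix $0<\eta<1$. For $R\in\mathcal R$, obtain $R'$ by raising each coordinate of $(1-\eta)R$ to the next strictly larger multiple of $\eta/(2K)$. By (4),
$$\lambda(\theta)\cdot R'\le(1-\eta)C(\theta)+\eta/2<C(\theta).$$
Thus $R'$ satisfies (7). Since $\mathcal R$ is bounded, only finitely many vectors $R'$ arise.

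We next split the source into regular pieces by dyadic pigeonholing. For $k=1,\dots,K$ in turn, consider the tuples $s'\in\mathcal S$ with $s'_{>k}=s_{>k}$ and $\ell_i(s')=\ell_i(s)$ for all $i<k$. Let $\ell_k(s)$ be the integer part of the logarithm of the number of distinct values $s'_k$ among them.

The label $\ell_k$ is a function of $s_{>k}$ and the earlier labels. Hence every such $s'$ has the same full label $\ell=(\ell_1,\dots,\ell_K)$ as $s$. Let $\mathcal S^\ell$ be the class of tuples with label $\ell$. Within $\mathcal S^\ell$, every occurring tail $s_{>k}$ has at least $2^{\ell_k}$ and fewer than $2^{\ell_k+1}$ extensions $s_k$. For a nonempty class, it follows that
$$\lambda(\theta)\cdot\ell\le\log N_\theta(\mathcal S^\ell)\le\log N_\theta(\mathcal S)\le\tau C(\theta).$$
Thus $\ell/\tau\in\mathcal R$.

The encoder announces $\ell$, using $O(\log\tau)$ bits. Let $m_k$ be the rank of $s_k$ among the extensions of $s_{>k}$ in $\mathcal S^\ell$. Then $m_k$ has $\ell_k+1$ bits, and $(\ell,m_{\ge k})$ determines $s_{\ge k}$.

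Apply Proposition 5 with $R'=(\ell/\tau)'$ and $T=\lceil\tau/(1-\eta)\rceil$, so that $TR'_k\ge\ell_k$. The total horizon is $\tau/(1-\eta)+O(\sqrt\tau)$. The implied constant is uniform because there are finitely many $R'$. Taking $\eta$ small gives the result. □

*Proof of Theorem 1.* For independent messages, $\log N_\theta(\mathcal S)=\sum_k\lambda_k\log M_k$. Hence Proposition 1 gives the converse. For $R\in\mathcal R$, the vectors $R'$ above are achievable by Proposition 5, and they converge to $R$ as $\eta\to0$. □

*Proof of Theorem 2.* Suppose that delay $d$ is feasible. Fix a possible continuation of length $d$ for each path in $\mathcal S_T$. This gives a code for $\mathcal S_T$ with horizon $T+d$. Proposition 1 then yields $h(\theta)\le C(\theta)$ for all $\theta$, so $\rho\le1$.

Now suppose that $\rho<1$. Every nonzero inner sum in $N_\theta(\mathcal S_T)$ lies in $[1,|\mathcal S_T|]$, and all exponents are at most $1$. Therefore $T^{-1}\log N_\theta(\mathcal S_T)$ is Lipschitz in $\theta$, uniformly in $T$, and it converges uniformly to $h$. By (4), $\tau(\mathcal S_T)/T\to\rho$.

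Theorem 3 now gives $T^*(\mathcal S_T)\le T$ for some $T$. Every source block of length $T$ belongs to $\mathcal S_T$, because the initial law has full support. Sending each block during the next one gives delay at most $2T$. □

*Remark 1:* Suppose that (P) fails. Let $K'$ be the last receiver that can distinguish some pair of inputs, with $K'=0$ if there is none. For $k>K'$, any two message tuples can produce the same history $(y_k^T,\dots,y_K^T)$, chosen one time step at a time. Hence $M_k=1$.

A code for the cascade truncated at $K'$ is a code for the full cascade. Conversely, a code for the full cascade gives one for the truncated cascade, by letting the later outputs be fixed admissible functions of $Y_{K'}$. Thus the region is given by Theorem 1 for the truncated cascade.

*Remark 2:* For an arbitrary finite memoryless broadcast channel, the outputs $\tilde Y_k=(Y_k,\dots,Y_K)$ form a physically degraded cascade. Theorem 1 and Remark 1 therefore give the zero-error feedback region of every such channel with nested decoders.

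## III. Comparison with a single receiver

For one receiver, a positive zero-error feedback capacity has three properties.

- It is the least ordinary capacity among channels whose support is contained in that of the given channel [3].
- It equals the zero-error list-decoding capacity without feedback, in the limit of large lists [4].
- It is additive over two parallel channels that both have positive zero-error capacity, because the linear program in [2] is multiplicative.

We show that all three fail for two receivers. Fix $n\ge3$ and consider the following channels, both of which satisfy (P).

*The channel $Q'$.* The input is $X\in\{0,\dots,n-1\}$, and $Y=X$. If $X\in\{0,1\}$ then $Z=X$, and otherwise $Z$ is a fair bit. This channel was studied without feedback in [8].

The vertices described after (3) are the uniform distributions on subsets. The subsets $\{0\}$ and $\{1\}$ give $w_0^\theta+w_1^\theta=1$. Every other subset gives $w_0=w_1\ge1/n$, with equality for the full set. Hence
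$$C'(\theta)=\max(1,\theta\log n),\qquad\mathcal R'=\Big\{R\in\mathbb R_+^2:\frac{R_1}{\log n}+R_2\le1\Big\}. \tag{13}$$

*The channel $Q''$.* The input is $(u,i,j)\in\{0,1\}\times\{1,2\}\times\{1,\dots,n\}$. The channel draws $i'$ uniformly from $\{1,2\}$. It sets $j'=j$ if $i'=i$, and draws $j'$ uniformly otherwise. The outputs are $Y=(u,i',j')$ and $Z=(u,i')$. Here
$$w_{(u,i')}(p)=\sum_jp(u,3-i',j)+\max_jp(u,i',j).$$
Let $\mu$ be uniform over the four distributions with fixed $(u,i)$ and uniform $j$. This gives
$$C''(\theta)\ge2-\log(1+n^{-\theta}). \tag{14}$$
Equality holds at $\theta=0$, since every $p$ makes at least two of the four $w_z$ positive. It also holds at $\theta=1$, since $\sum_zw_z(p)\ge1+1/n$. Thus the region $\mathcal R''$ satisfies $R_2\le1$ and $R_1+R_2\le2$.

*Proposition 6:*

(a) For $n=3$, the region $\mathcal R'$ is strictly smaller than the intersection of the ordinary capacity regions of all channels supported within $Q'$.

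(b) The zero-error feedback region of the parallel channel $Q'\times Q''$ contains $(\kappa\log n,\,2)$, where $\kappa=\log(4/3)$. Every point of $\mathcal R'+\mathcal R''$ with $R_2=2$ has $R_1\le1$.

(c) Consider zero-error list codes for $Q'\times Q''$ without feedback, with nested decoders and list sizes $2^{o(T)}$. If $T^{-1}\log M_2\to2$, then $\limsup T^{-1}\log M_1\le1$.

The gaps in (b) and (c) are positive for $n\ge6$ and grow without bound in $n$.

*Proof.* (a) The region $\mathcal R'$ lies in the intersection, since a zero-error code remains one when the support shrinks, and feedback does not enlarge the ordinary region [7].

Let $U$ be a fair bit. Set $X=2$ with probability $\delta$, independently of $U$, and set $X=U$ otherwise. Every channel supported within $Q'$ has $\Pr(Z\ne U)=\delta/2$. With $H_2$ denoting binary entropy, Fano's inequality gives
$$I(X;Y|U)=H_2(\delta),\qquad I(U;Z)\ge1-H_2(\delta/2).$$
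By superposition coding [5], the pair $(H_2(\delta),\,1-H_2(\delta/2))$ belongs to all the ordinary regions. As $\delta\to0$, we have $H_2(\delta/2)/H_2(\delta)\to1/2<1/\log3$. The pair therefore violates (13) for small $\delta$.

(b) In $\mathcal R'+\mathcal R''$, the value $R_2=2$ forces each summand to have second coordinate $1$. Their first coordinates are then $0$ and at most $1$, respectively.

For the parallel channel, use in (3) the law of $p'\otimes p''$, where $p'$ and $p''$ are independent. This gives $C\ge C'+C''$. Put $\xi=\theta\log n$. By (13), (14) and Theorem 1, it suffices to check that
$$\kappa\xi+\log(1+2^{-\xi})\le\max(1,\xi)\qquad(\xi\ge0).$$
The left side is convex, equals $1$ at $\xi=0$ and at $\xi=1$, and has slope at most $\kappa<1$. The inequality follows.

(c) Let $\Omega(m_2)\subseteq\{0,1\}^{2T}$ be the set of possible values, given $m_2$, of the outer output of $Q'$ together with $u^T$. Every sequence $i'^T$ is possible under every input. Hence each point lies in at most $2^{o(T)}$ of the sets $\Omega(m_2)$, and some $m_2$ has $|\Omega(m_2)|=2^{o(T)}$. Fix this $m_2$.

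Each of its codewords has at most $\log|\Omega(m_2)|=o(T)$ inputs to $Q'$ outside $\{0,1\}$. The input sequence of $Q'$, together with $u^T$, thus takes only $2^{o(T)}$ values. So at least $M_12^{-o(T)}$ messages $m_1$ share one such value, and at least $M_12^{-T-o(T)}$ of these also share the sequence $i^T$.

Choose $i'_t\ne i_t$ for every $t$. Then a single history of all the outputs is compatible with all these messages. The bound on the list size gives $M_1\le2^{T+o(T)}$. □

The source of the gain in (b) is that $C''$ lies strictly above its chord, so it is not the support function of $\mathcal R''$. When $i$ carries part of the outer message, the channel can obstruct the inner decoder by choosing $i'\ne i$ unusually often. In doing so it reveals information about $i$ to the outer decoder. The encoder sees this through the feedback and shifts uses of $Q'$ from the outer message to the inner one.

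## IV. Conclusion

We determined the zero-error feedback capacity region of physically degraded broadcast channels. Under (P), we also found the horizon needed for any finite correlated source to first order. The iterated beliefs of [1] reappear as the variables of the single-letter formula, although the links between the decoders do not affect the region.

The results leave open the boundary case $\rho=1$ of Theorem 2 and the least delay when $\rho<1$. Our codebook is obtained by a probabilistic argument, and we have not constructed an efficient recursive scheme.

## References

[1] A. Mahajan, "Optimal sequential transmission over broadcast channel with nested feedback," arXiv, April 2010.

[2] C. E. Shannon, "The zero error capacity of a noisy channel," *IRE Trans. Inf. Theory*, vol. 2, 1956.

[3] R. Ahlswede, "Channels with arbitrarily varying channel probability functions in the presence of noiseless feedback," *Z. Wahrsch. verw. Geb.*, vol. 25, 1973.

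[4] P. Elias, "Zero error capacity under list decoding," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[5] P. P. Bergmans, "Random coding theorem for broadcast channels with degraded components," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[6] R. G. Gallager, "Capacity and coding for degraded broadcast channels," *Probl. Peredachi Inf.*, vol. 10, 1974.

[7] A. El Gamal, "The feedback capacity of degraded broadcast channels," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[8] A. Weinstein, "Simultaneous communication in noisy channels," arXiv:1005.1369.

[9] S. Hu and O. Shayevitz, "The ρ-capacity of a graph," arXiv:1607.07263.

[10] Y. Qiu, W. Chen, and H. V. Poor, "The deterministic broadcast channel revisited: A bipartite graph approach," arXiv:2609.23322.

[11] R. Ahlswede, N. Cai, and C. Deppe, "An isoperimetric theorem for sequences generated by feedback and feedback-codes for unequal error protection," *Probl. Inf. Transm.*, vol. 37, 2001.

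[12] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, 1956.

[13] R. Kenyon and Y. Peres, "Hausdorff dimensions of sofic affine-invariant sets," *Israel J. Math.*, vol. 94, 1996.

[14] D.-J. Feng and W. Huang, "Variational principle for weighted topological pressure," arXiv:1412.0078.

[15] M. Tsukamoto, "New approach to weighted topological entropy and pressure," *Ergodic Theory Dynam. Systems*, vol. 43, 2023.

[16] C. T. Li, "A non-probabilistic game-theoretic information theory which subsumes probabilistic channel coding," arXiv:2604.10868.
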